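\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\pig}{\boldsymbol{\pi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bb}{\bm{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{example}{Example}

\title{Kemeny-based edge centralities\\ in large stationary planar networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge centrality based on Kemeny's constant is determined asymptotically on pieces of diameter of order $n$ of a stationary ergodic planar network. The assumptions are a moment condition and a nonsingular effective conductivity. The results hold for each fixed edge, and for all but a vanishing proportion of the edges. The centrality of a cut-edge is asymptotically proportional to the volume that it cuts off, with one factor for the whole piece. This proves a quantitative form of the balance principle observed on road maps, a principle that fails in three dimensions. The centrality of any other edge, divided by $\log n$, has an explicit limit that does not depend on the shape of the piece. If the relaxation time is $o(n^2\log n)$, as for supercritical percolation in a square, then both kinds of edges obey a single logarithmic law.
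\end{abstract}

\section{Introduction}

Let $H$ be a finite connected weighted graph, and let $\kappa(H)$ be Kemeny's constant of its random walk. Altafini et al.~\cite{abcmp} define the centrality $c_H(e)$ of an edge $e$ as the increase of $\kappa$ when $e$ is replaced by two loops. For a cut-edge this increase is infinite and has to be regularized. Bini, Kirkland, Latouche and Meini \cite{bklm} identified the limit of the regularization, and arrived at the definition
\begin{equation}\label{eq:def}
c_H(e)=\begin{cases}
\kappa(\widehat H)-\kappa(H)&\text{if $e$ is not a cut-edge},\\
\kappa(H)-\kappa(\widehat H_1)-\kappa(\widehat H_2)&\text{if $e$ is a cut-edge}.
\end{cases}
\end{equation}
Here $\widehat H$ is the graph with the two loops in place of $e$, and $\widehat H_1,\widehat H_2$ are its components.

The measure was designed for road maps, and its use rests on two empirical findings of \cite{abcmp,bklm}. The first, which we call the \emph{balance principle}, is that a cut-edge scores higher when its two sides are closer in size. The second is that the two lines of \eqref{eq:def} give numbers of comparable size, so that all edges can be ranked together. The balance principle is studied in \cite{bklm} through closed formulas for paths and for trees with three branches. To our knowledge, neither finding has been proved for a two-dimensional network.

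In this paper we find the limit law of the measure in two dimensions. The model is an infinite connected planar network $G$, with weights $a_e$, whose distribution is invariant and ergodic under translations. We assume a moment condition on weights and edge lengths, and that the effective conductivity matrix $\Sigma$ is nonsingular. This covers periodic graphs, supercritical percolation clusters, and the Poisson--Voronoi and Poisson--Delaunay graphs. Let $G_n$ be the piece of $G$ that fills a region $n\Omega$, and suppose for the moment that its relaxation time is $o(n^2\log n)$. We prove that, almost surely,
\begin{equation}\label{eq:law}
c_{G_n}(e)=\frac{w(e)+o(1)}{2\pi\sqrt{\det\Sigma}}\,\log n
\end{equation}
for each fixed edge and for all but a vanishing proportion of the edges of $G_n$, where
\begin{equation}\label{eq:w}
w(e)=\begin{cases}
\vol(S_e)&\text{if $e$ is a cut-edge},\\[1mm]
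\displaystyle\frac{\rho}{2}\,\frac{a_e\,(\nabla_e\Phi)^\top\Sigma^{-1}\nabla_e\Phi}{1-a_eR_e}&\text{otherwise}.
\end{cases}
\end{equation}
In this expression $\vol(S_e)$ is the sum of the degrees on the finite side $S_e$ of $e$, and $\rho$ is the sum of the degrees per unit area. Moreover, $R_e$ is the effective resistance across $e$, and $\nabla_e\Phi$ is the vector representing $e$ when $G$ is redrawn with each vertex at the weighted barycentre of its neighbours. The hypothesis on the relaxation time is needed only for the value of the factor that multiplies $\vol(S_e)$. Without it, \eqref{eq:law} remains true for the edges that are not cut-edges, and the centralities of the cut-edges remain asymptotically proportional to $\vol(S_e)$.

The law accounts for both findings. It gives the balance principle, and shows that the size of a side must be measured by its volume and not by its number of vertices. It also shows that the leading term does not depend on how the map is cropped. The dimension matters: we give a periodic three-dimensional network in which the balance principle fails for a positive proportion of the pairs of cut-edges.

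The proof needs the far fields of a point source and of a dipole in $G$. The closest results known to us come from stochastic homogenization. Andres, Deuschel and Slowik \cite{ads} obtain the logarithmic asymptotics of the planar Green function under moment and isoperimetric conditions. Armstrong and Dario \cite{ad} and Dario and Gu \cite{dg} give quantitative estimates on Bernoulli percolation clusters. Bella, Giunti and Otto \cite{bgo} treat multipoles in uniformly elliptic media. Our far-field results have no rate, but they assume no ellipticity, isoperimetric inequality or mixing condition. In their place we use the level lines of the map conjugate to $\Phi$, which supply cycles of small oscillation at every large scale.

Several ideas are borrowed. Planarity was used to control $\Phi$, under stronger hypotheses, in \cite{bb,biskup}. Our choice of a good cycle is a discrete form of the Courant--Lebesgue lemma. Limits are identified by Tartar's method of oscillating test functions (see \cite{jko}), and the iteration over scales follows Avellaneda and Lin \cite{al}. The dipole moment is read off by pairing with harmonic coordinates, as in \cite{bgo}.

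Section \ref{sec:prel} fixes the notation and the model, and Section \ref{sec:law} states the limit law. Section \ref{sec:harm} studies harmonic functions at large scales. Sections \ref{sec:cycle} and \ref{sec:cut} prove the law for the two kinds of edges. Section \ref{sec:ex} contains examples, and Section \ref{sec:conc} some closing comments.

\section{Preliminaries}\label{sec:prel}

Each edge is given an orientation. For $e=(x,y)$ and a function $f$ on the vertices, we write $\nabla_ef=f(y)-f(x)$ and $\bar f_e=(f(x)+f(y))/2$. The degree of $x$ is $d_x=\sum_ya_{xy}$, the volume of a set is $\vol(S)=\sum_{x\in S}d_x$, and the Laplacian is $Lf(x)=\sum_ya_{xy}(f(x)-f(y))$. We say that $f$ is \emph{harmonic} at $x$ if $Lf(x)=0$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_x g(x)\varphi(x)Lf(x)=\sum_ea_e\nabla_ef\,\bigl(\bar\varphi_e\nabla_eg+\bar g_e\nabla_e\varphi\bigr)
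\end{equation}
whenever $\varphi$ has finite support. The energy of $f$ is $\En(f)=\sum_ea_e(\nabla_ef)^2$. We refer to \cite{lp} for effective resistances and the principles of Dirichlet, Thomson and Rayleigh.

\subsection{Kemeny's constant}

Let $H$ be finite and connected. Denote by $\pig=(d_x/\vol(H))_x$ the stationary vector of its random walk, and by $\lambda_j$ the eigenvalues other than $1$ of the transition matrix. Then $\kappa(H)=\sum_j(1-\lambda_j)^{-1}$, and the \emph{relaxation time} $\tau(H)$ is the largest term of this sum. As in \cite{bklm}, the loops of $\widehat H$ are weighted so that all degrees are preserved.

Let $L^+$ be the pseudoinverse of $L$, and let $\bdel_x$ be the unit vector at $x$. For a vector $\bb$ with zero sum, put $\|\bb\|^2=\bb^\top L^+\bb$. This is the energy of the current with sources $\bb$, and $R_H(x,y)=\|\bdel_x-\bdel_y\|^2$ is the effective resistance. Expansion in eigenvectors gives
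\begin{equation}\label{eq:norm}
\|\bb\|^2=\max_f\frac{(\bb^\top f)^2}{\En(f)}\le\tau(H)\sum_x\frac{b_x^2}{d_x},
\qquad
\kappa(H)=\sum_xd_x\|\bdel_x-\pig\|^2 .
\end{equation}

The first formula below is \cite[equation (4.3)]{abcmp}. The second is a special case of \cite[Theorem 3.3]{bdkm}, and we include a short proof.

\begin{proposition}\label{prop:form}
If $e=(x,y)$ is not a cut-edge of $H$ and $Lv=\bdel_y-\bdel_x$, then
\begin{equation}\label{eq:noncut}
c_H(e)=\frac{a_e\sum_zd_z\,(v(z)-\pig^\top v)^2}{1-a_eR_H(x,y)} .
\end{equation}
If $e$ is a cut-edge, $S$ is one of its sides, and $\pig_S$ is $\pig$ conditioned on $S$, then
\begin{equation}\label{eq:cut}
c_H(e)=\frac{\vol(S)}{1-\pig(S)}\,\|\pig_S-\pig\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $S'$ be the other side. A current with all its sources in $S$ does not cross $e$. Hence the component of $\widehat H$ on $S$ has Kemeny's constant $\sum_{x\in S}d_x\|\bdel_x-\pig_S\|^2$, with the norm of $H$, and likewise for $S'$. Subtracting from \eqref{eq:norm} leaves $\vol(S)\|\pig_S-\pig\|^2+\vol(S')\|\pig_{S'}-\pig\|^2$. Since $\vol(S')(\pig_{S'}-\pig)=-\vol(S)(\pig_S-\pig)$, this equals \eqref{eq:cut}.
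\end{proof}

\subsection{Stationary planar networks}

A \emph{stationary planar network} is a random infinite connected graph $G=(V,E)$, with weights $a_e>0$, drawn in $\R^2$ with straight edges that meet only at their endpoints. We require that each bounded set meets finitely many edges, and that the law of $G$ is invariant and ergodic under translations. Lattice models are included by applying a uniform random shift.

We orient the edges lexicographically. For $e=(x,y)$ we put $\vec e=y-x$ and $m_e=(x+y)/2$. A measurable function of $G$ and of an edge or a vertex is \emph{stationary} if it does not change when both are translated. For a stationary edge function $f$ we write
\[
\langle f\rangle=\mathbb E\sum_{e:\ m_e\in[0,1)^2}f(e).
\]
The \emph{density} of a stationary set of edges is the mean of its indicator. Our first assumption is
\begin{equation}\tag{A1}\label{A1}
\bigl\langle(1+a_e)(1+|\vec e\,|^2)\bigr\rangle<\infty .
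\end{equation}

If $\langle|f|\rangle<\infty$, then the spatial ergodic theorem \cite[Section 12.2]{dvj}, applied to rectangles, gives almost surely
\begin{equation}\label{eq:erg}
\frac1{r^2}\sum_ef(e)\,\varphi(m_e/r)\longrightarrow\langle f\rangle\int\varphi\qquad(r\to\infty)
\end{equation}
for all Riemann integrable $\varphi$ with compact support. Since the limit measure has no atoms, $f(e)=o(|m_e|^2)$ as $|m_e|\to\infty$. In particular $|\vec e\,|=o(|m_e|)$, so the edges that meet a disc $B(0,Cr)$ have length $o(r)$. We use this fact throughout. For instance, it yields
\begin{equation}\label{eq:vol}
\frac1{r^2}\sum_xd_x\,\varphi(x/r)\longrightarrow\rho\int\varphi,\qquad\rho=2\langle a_e\rangle .
\end{equation}

We recall the standard construction of \emph{harmonic coordinates} \cite{biskup}. Consider the Hilbert space of stationary edge functions with norm $\langle a_ef^2\rangle^{1/2}$, and in it the closure of the gradients $\nabla g$ of bounded stationary vertex functions. From each component of $\vec e$ subtract its projection on this closure. The result sums to zero around every cycle, so it is the gradient of a map $\Phi:V\to\R^2$. By stationarity, the orthogonality of $\nabla\Phi$ to $\nabla g$ reads $\mathbb E\sum_{x\in[0,1)^2}g(x)L\Phi(x)=0$. Thus $L\Phi=0$. By construction there are bounded stationary maps $g_j:V\to\R^2$ with
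\begin{equation}\label{eq:approx}
\bigl\langle a_e\,|\nabla_e\Phi-\vec e-\nabla_eg_j|^2\bigr\rangle\longrightarrow0 .
\end{equation}
The \emph{effective conductivity} is the matrix
\begin{equation}\label{eq:Sigma}
\Sigma=\bigl\langle a_e\nabla_e\Phi\,(\nabla_e\Phi)^\top\bigr\rangle=\bigl\langle a_e\nabla_e\Phi\ \vec e^{\,\top}\bigr\rangle .
\end{equation}
Equivalently, $\xi^\top\Sigma\xi=\inf_g\langle a_e(\xi\cdot\vec e+\nabla_eg)^2\rangle$ over bounded stationary $g$. Our second assumption says that the network conducts in every direction:
\begin{equation}\tag{A2}\label{A2}
\sigma:=\sqrt{\det\Sigma}>0 .
\end{equation}
A simple sufficient condition is given in Proposition \ref{prop:crit}.

\section{The limit law}\label{sec:law}

Let $\Omega\subset\R^2$ be a bounded connected open set that contains $0$ and whose boundary has zero area. A \emph{sequence of maps} of shape $\Omega$ is a sequence of connected subgraphs $G_n$ of $G$ with the following two properties:
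\begin{itemize}
\item $G_n$ lies within distance $o(n)$ of $n\Omega$;
\item for each compact $Q\subset\Omega$ and all large $n$, $G_n$ contains every edge that meets $nQ$.
\end{itemize}
The natural example is the component of a fixed vertex in the part of $G$ inside $n\Omega$; see Remark \ref{rem:top}. By \eqref{eq:erg}, the number of edges of $G_n$ is of order $n^2$.

For $e=(x,y)$, let $R_e$ be the infimum of $R_H(x,y)$ over the finite connected subgraphs $H$ containing $e$. If $e$ lies on a cycle then $a_eR_e<1$. We define $w(e)$ by \eqref{eq:w}, and set
\[
\ell(r)=\frac{\log r}{2\pi\sigma}.
\]

\begin{theorem}\label{th:main}
Let $G$ be a stationary planar network satisfying \eqref{A1} and \eqref{A2}. Almost surely, every cut-edge of $G$ has exactly one finite side, and for every sequence of maps $G_n$ there are numbers $\theta_n$ with
\begin{equation}\label{eq:theta}
(1-o(1))\,\ell(n)\le\theta_n\le(1+o(1))\,\ell(n)+O\bigl(\tau(G_n)/n^2\bigr)
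\end{equation}
and with the following property. For every $\eps>0$, the statements below hold for all but $o(n^2)$ edges $e$ of $G_n$, and for each fixed edge $e$ once $n$ is large.
\begin{itemize}
\item[(a)] If $e$ lies on a cycle of $G$, then it lies on a cycle of $G_n$, and
\[
\left|\frac{c_{G_n}(e)}{\ell(n)}-w(e)\right|\le\eps .
\]
\item[(b)] If $e$ is a cut-edge of $G$, then $S_e$ is one of its sides in $G_n$, and
\[
\left|\frac{c_{G_n}(e)}{\theta_n\vol(S_e)}-1\right|\le\eps .
\]
\end{itemize}
In particular, if $\tau(G_n)=o(n^2\log n)$, one may take $\theta_n=\ell(n)$.
\end{theorem}

\begin{Remark}\label{rem:discard}
Let $F_1,F_2,\ldots$ be stationary sets of edges whose complements have densities tending to $0$. To prove a statement for all but $o(n^2)$ edges of $G_n$, it is enough to prove it, for each $M$, each compact $Q\subset\Omega$ and all large $n$, for the edges of $F_M$ with midpoint in $nQ$. Indeed, by \eqref{eq:erg} the remaining edges form an arbitrarily small proportion when $M$ and $Q$ are large.
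\end{Remark}

The balance principle is a consequence.

\begin{corollary}\label{cor:bal}
Under the hypotheses of Theorem \ref{th:main}, suppose that $G$ has unit weights and has cut-edges. For a cut-edge $e$ of $G_n$, let $k(e)$ be the smaller of the numbers of edges on its two sides. If two cut-edges $e,f$ of $G_n$ are chosen uniformly at random, then the probability that $k(e)>k(f)$ and $c_{G_n}(e)\le c_{G_n}(f)$ tends to zero.
\end{corollary}

\begin{proof}
The cut-edges of $G$ have positive density. By Theorem \ref{th:main} and Remark \ref{rem:discard}, we may assume that $e$ and $f$ are cut-edges of $G$ in $nQ$, that they satisfy (b), and that their finite sides have volume and diameter at most $M$. Then $\vol(S_e)=2k(e)+1$ for large $n$, and similarly for $f$. It remains to take $\eps<1/M$.
\end{proof}

We prove Theorem \ref{th:main} in the next three sections, with the following conventions. The linear map $\sqrt\sigma\,\Sigma^{-1/2}$ preserves areas, and applying it to the drawing changes neither $c_{G_n}(e)$ nor $w(e)$. We therefore assume that $\Sigma=\sigma I$. We identify $\R^2$ with $\mathbb C$, so that multiplication by $i$ is a quarter turn. We fix a realization of $G$ for which \eqref{eq:erg} holds for the countably many stationary functions that occur. Constants $C$ may depend on this realization and on the data held fixed.

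\section{Harmonic functions at large scales}\label{sec:harm}

Denote by $e^+$ and $e^-$ the faces on the left and on the right of $e$. Since $L\Phi=0$ and the plane is simply connected, there is a map $\Psi$ from the faces to $\R^2$ such that
\begin{equation}\label{eq:Psi}
\Psi(e^+)-\Psi(e^-)=\frac{i\,a_e}{\sigma}\,\nabla_e\Phi .
\end{equation}
This is Maxwell's reciprocal figure of $\Phi$. We regard $\Psi$ as a function on the complement of the drawing, constant on each face.

Let $\F$ be a set of faces with bounded union. Its boundary $\partial\F$ consists of the edges that have $\F$ on exactly one side, directed so that $\F$ is on the left. At each vertex as many of these edges enter as leave, so $\partial\F$ splits into directed cycles. Their winding numbers about a point of a face of $\F$ add up to $1$.

\begin{lemma}\label{lem:Psi}
$\Psi(z)=z+o(|z|)$ as $|z|\to\infty$.
\end{lemma}

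\begin{proof}
We first prove a maximum principle. Let $\psi$ be a component of $\pm\Psi$, and consider a circle through no vertex. Let $\F$ be the set of faces that meet the enclosed disc and on which $\psi$ exceeds its maximum on the circle. These faces lie inside the disc. If $\F$ were nonempty, then $\partial\F$ would contain a directed cycle. By \eqref{eq:Psi}, a component of $\pm\Phi$ would increase strictly along each edge of this cycle, which is impossible.

Fix $z_0$ and $\delta>0$. Integrate the total variation of $\Psi$ on the circle $|z-rz_0|=s$ over $\delta r<s<2\delta r$. For large $r$, the result is at most
\[
\sigma^{-1}\sum_{e\text{ meets }B(rz_0,2\delta r)}a_e|\nabla_e\Phi|\,|\vec e\,|\le C\delta^2r^2,
\]
with $C$ independent of $z_0$ and $\delta$. So on some such circle, passing through no vertex, the variation is at most $C\delta r$. By the maximum principle, $\Psi_r(z)=\Psi(rz)/r$ has oscillation at most $2C\delta$ on $B(z_0,\delta)$.

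By the Arzel\`a--Ascoli argument, every sequence $r\to\infty$ has a subsequence along which $\Psi_r$ converges locally uniformly to a continuous map $F$ with $F(0)=0$. The distributional Jacobian matrix of $\Psi_r$, tested against a smooth $\varphi$ with compact support, equals
\begin{equation}\label{eq:jac}
\frac1{r^2}\sum_e\bigl(\Psi(e^+)-\Psi(e^-)\bigr)(i\vec e\,)^\top\int_{-1/2}^{1/2}\varphi\Bigl(\frac{m_e+t\vec e}{r}\Bigr)dt .
\end{equation}
By \eqref{eq:erg}, \eqref{eq:Sigma} and \eqref{eq:Psi}, this tends to $I\int\varphi$. Hence $F(z)=z$.
\end{proof}

We write $\En(v;U)$ for the energy of $v$ on the edges contained in $U$.

\begin{lemma}\label{lem:cycle}
There is a constant $C$ with the following property. Let $z_0\in\R^2$ and $s>0$, and put $U_r=\{z:sr<|z-rz_0|<2sr\}$. If $r$ is large enough, then for every function $v$ on $V\cap U_r$ there is a cycle $\gamma\subset U_r$ of $G$ that surrounds $B(rz_0,sr)$ and satisfies
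\[
(\osc_\gamma v)^2\le C\,\En(v;U_r).
\]
\end{lemma}

\begin{proof}
For $\frac54sr\le t\le\frac74sr$, let $\F_t$ be the set of faces on which $|\Psi-rz_0|<t$. By Lemma \ref{lem:Psi}, the union of these faces is bounded and includes every face that meets $B(rz_0,sr)$. Moreover, $\partial\F_t$ lies within distance $o(r)$ of the circle $|z-rz_0|=t$. Hence $\partial\F_t$ lies in $U_r$ and contains a cycle that surrounds $B(rz_0,sr)$.

By \eqref{eq:Psi}, the values of $t$ for which a given edge $e$ belongs to $\partial\F_t$ fill an interval of length at most $a_e|\nabla_e\Phi|/\sigma$. Therefore
\[
\frac{sr}2\,\min_t\sum_{e\in\partial\F_t}|\nabla_ev|
\le\frac1\sigma\sum_{e\subset U_r}a_e|\nabla_e\Phi|\,|\nabla_ev|
\le Csr\,\En(v;U_r)^{1/2},
\]
by the Cauchy--Schwarz inequality and \eqref{eq:erg}.
\end{proof}

\begin{Remark}\label{rem:top}
Every cut-edge of $G$ is surrounded by a cycle. The side that does not contain this cycle lies inside it, and so is finite.

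Similarly, if $B(z_0,2s)\subset\Omega$ and $n$ is large, then all vertices of $nB(z_0,s)$ are joined inside $n\Omega$ to one cycle. Any compact subset of $\Omega$ is covered, together with $0$, by finitely many such discs with connected union. Hence the components of a fixed vertex in $n\Omega$ do form a sequence of maps.
\end{Remark}

Let $U\subset\R^2$ be open and let $r_k\to\infty$. We say that vertex functions $f_k$ \emph{converge at scale $r_k$} to a continuous function $f$ on $U$ if $f_k(x)-f(x/r_k)\to0$ uniformly on $V\cap r_kQ$, for each compact $Q\subset U$. For a function $\varphi$ on the plane we put $\varphi^r(x)=\varphi(x/r)$.

\begin{proposition}\label{prop:comp}
Let $U$ be open and connected, and let $r_k\to\infty$. Suppose that, for each compact $Q\subset U$ and all large $k$, the function $v_k$ is harmonic on $V\cap r_kQ$ and $\En(v_k;r_kQ)\le C_Q$. After passing to a subsequence and subtracting from each $v_k$ one of its values, the $v_k$ converge at scale $r_k$ to a harmonic function $u$ on $U$.

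Moreover, if $f_k$ converges at scale $r_k$ to $f$, and $\varphi$ is smooth on $\R^2$ with $\nabla\varphi$ compactly supported in $U$, then
\begin{equation}\label{eq:flux}
\sum_ea_e\,(\bar f_k)_e\,\nabla_ev_k\,\nabla_e\varphi^{r_k}\longrightarrow\sigma\int f\,\nabla u\cdot\nabla\varphi .
\end{equation}
\end{proposition}

\begin{proof}
Take a disc $B(z_0,s)$ with closure in $U$, and the $m$ disjoint annuli $2^{-j}s<|z-z_0|<2^{1-j}s$, for $1\le j\le m$. After dilation by $r_k$, one of them carries energy at most $C/m$. By Lemma \ref{lem:cycle}, it contains a cycle on which $v_k$ has oscillation at most $C/\sqrt m$. By planarity and the maximum principle, the same bound holds inside the cycle, and hence on $r_kB(z_0,2^{-m}s)$, for all large $k$. The sets $V/r_k$ become dense, by \eqref{eq:vol}. So the Arzel\`a--Ascoli argument gives a continuous limit $u$ along a subsequence.

We now drop the index $k$. By the Cauchy--Schwarz inequality and \eqref{eq:erg}, the vector measures
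\[
\nu=\frac1r\sum_ea_e\,(\nabla_ev)\,\vec e\ \delta_{m_e/r}
\]
have bounded total variation on compact subsets of $U$. Let $\varphi\in C_c^\infty(U)$, and note that
\begin{equation}\label{eq:taylor}
\nabla_e\varphi^r=r^{-1}\,\vec e\cdot\bigl(\nabla\varphi(m_e/r)+o(1)\bigr)
\end{equation}
uniformly. Since $L\Phi=0$, formulas \eqref{eq:parts}, \eqref{eq:erg} and \eqref{eq:Sigma} give
\[
\frac1r\sum_ea_e\,\bar\varphi^r_e\,\nabla_ev\,\nabla_e\Phi
=-\frac1r\sum_ea_e\,\bar v_e\,\nabla_e\varphi^r\,\nabla_e\Phi
\longrightarrow-\sigma\int u\,\nabla\varphi .
\]
Since $v$ is harmonic and $g_j$ is bounded, \eqref{eq:parts} also gives, for fixed $j$,
\[
\frac1r\sum_ea_e\,\bar\varphi^r_e\,\nabla_ev\,\nabla_eg_j
=-\frac1r\sum_ea_e\,(\bar g_j)_e\,\nabla_ev\,\nabla_e\varphi^r=O(1/r).
\]
Finally, the sum $r^{-1}\sum_ea_e\bar\varphi^r_e\nabla_ev\,(\nabla_e\Phi-\vec e-\nabla_eg_j)$ has limit superior, in modulus, at most $C$ times the square root of the mean in \eqref{eq:approx}. Letting $j\to\infty$, we conclude that $\nu\to\sigma\nabla u$ in the sense of distributions.

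Harmonicity and \eqref{eq:taylor} give $0=\sum_ea_e\nabla_ev\,\nabla_e\varphi^r=\int\nabla\varphi\cdot d\nu+o(1)$. Hence $\Delta u=0$ in the sense of distributions, and $u$ is harmonic by Weyl's lemma. As the total variations are bounded, $\nu$ converges to $\sigma\nabla u$ also against continuous functions with compact support. Together with \eqref{eq:taylor}, this yields \eqref{eq:flux}.
\end{proof}

\begin{corollary}\label{cor:Phi}
$\Phi(x)=x+o(|x|)$ as $|x|\to\infty$.
\end{corollary}

\begin{proof}
Apply Proposition \ref{prop:comp} to $v_k=\xi\cdot\Phi/r_k$ on $U=\R^2$. By \eqref{eq:erg} and \eqref{eq:Sigma}, the measures $\nu$ converge to $\sigma\xi\,dz$. So $\nabla u=\xi$ for every subsequential limit $u$. The additive constant is determined by the fact that $v_k\to0$ at a fixed vertex.
\end{proof}

\section{Centrality of edges that lie on a cycle}\label{sec:cycle}

By \eqref{eq:noncut}, we need the potential of a dipole placed on an edge. The next result describes it uniformly in the way the network is truncated. From now on, $\chi$ is a fixed smooth radial function with $0\le\chi\le1$, equal to $1$ on $B(0,3/2)$ and to $0$ outside $B(0,7/4)$.

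\begin{theorem}\label{th:dipole}
Assume \eqref{A1} and $\Sigma=\sigma I$ with $\sigma>0$. Almost surely, the following holds for every edge $(x_0,y_0)$, with $p=\Phi(y_0)-\Phi(x_0)$. Let $H$ be a finite connected subgraph that contains this edge and all edges meeting $B(0,n)$, where $n\ge1$. Let $v$ solve $Lv=\bdel_{y_0}-\bdel_{x_0}$ in $H$ and vanish at some vertex outside $B(0,n)$. Then
\begin{equation}\label{eq:dbound}
|v(x)|\le\frac{C}{\min(1+|x|,\,n)},
\end{equation}
with $C$ independent of $H$ and $n$. Moreover, uniformly in $H$,
\begin{equation}\label{eq:dipole}
v(x)=\frac{p\cdot x}{2\pi\sigma|x|^2}+o\Bigl(\frac1{|x|}\Bigr)\qquad\text{as } |x|\to\infty\text{ and } n/|x|\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The dipole moment.} Let $r$ be large and $2r\le n$. Apply \eqref{eq:parts} with $\varphi=\chi^r$, first to $(f,g)=(v,\Phi)$ and then to $(f,g)=(\Phi,v)$. Subtraction gives
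\begin{equation}\label{eq:moment}
p=\sum_ea_e\bigl(\bar\Phi_e\nabla_ev-\bar v_e\nabla_e\Phi\bigr)\nabla_e\chi^r ,
\end{equation}
and this remains true if a constant is added to $v$.

Consider a sequence of instances $(H_k,n_k,v_k)$ and scales $r_k\to\infty$ with $n_k/r_k\to\infty$. Suppose that, for some numbers $t_k>0$ and up to additive constants, $t_kv_k$ converges at scale $r_k$ as in Proposition \ref{prop:comp}. Suppose also that the limit $u$ has finite energy on $\{|z|>1\}$. In polar coordinates $(s,\phi)$ we then have
\begin{equation}\label{eq:modes}
u=u_0+\frac{\alpha\cdot z}{|z|^2}+\sum_{j\ge2}s^{-j}(\beta_j\cos j\phi+\beta_j'\sin j\phi).
\end{equation}
Multiply \eqref{eq:moment} by $t_k/r_k$, and use \eqref{eq:flux} twice, together with Corollary \ref{cor:Phi}. We obtain
\begin{equation}\label{eq:alpha}
\lim_{k\to\infty}\frac{t_k\,p}{r_k}=\sigma\int\bigl(z\,(\nabla u\cdot\nabla\chi)-u\,\nabla\chi\bigr)=2\pi\sigma\alpha ,
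\end{equation}
because only the first Fourier mode contributes to the integral.

\emph{Decay of the energy.} Let $T(r)$ be the energy of $v$ on the edges of $H$ with $|m_e|>r$. We claim that there is $M\ge1$, independent of $H$ and $n$, such that
\begin{equation}\label{eq:rec}
T(2r)\le\tfrac15T(r)+Mr^{-2}\qquad\text{for } M\le r\le n/M .
\end{equation}
Otherwise, choose a counterexample with $M=k$ for each $k$, and put $t_k=T(r_k)^{-1/2}$. Then $t_k/r_k\le k^{-1/2}$. By Proposition \ref{prop:comp}, along a subsequence and after subtracting constants, the functions $t_kv_k$ converge at scale $r_k$ to a harmonic function $u$ on $U=\{|z|>1\}$.

Let $\varphi$ be either a function in $C_c^\infty(U)$ or the function $1-\chi$. In both cases $\varphi^{r_k}Lv_k=0$ on all of $H_k$ for large $k$. Hence \eqref{eq:parts} and \eqref{eq:flux} give
\[
t_k^2\sum_{e\in H_k}a_e\,\bar\varphi^{r_k}_e(\nabla_ev_k)^2\longrightarrow-\sigma\int u\,\nabla u\cdot\nabla\varphi .
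\]
For $\varphi\in C_c^\infty(U)$ the limit equals $\sigma\int\varphi|\nabla u|^2$. Therefore $\sigma\int_U|\nabla u|^2\le1$, and $u$ has the form \eqref{eq:modes}. By \eqref{eq:alpha}, $\alpha=0$.

The expansion \eqref{eq:modes} justifies the same integration by parts for $\varphi=1-\chi$. The modes are orthogonal, and the energy of the $j$th mode outside the circle of radius $s$ is proportional to $s^{-2j}$. Thus
\[
\limsup_{k\to\infty}\frac{T(2r_k)}{T(r_k)}\le\sigma\int_{|z|>3/2}|\nabla u|^2\le\Bigl(\frac23\Bigr)^4<\frac15 .
\]
This contradiction proves \eqref{eq:rec}.

Both the total energy and the oscillation of $v$ equal $R_H(x_0,y_0)\le1/a_{x_0y_0}$. Inequality \eqref{eq:rec} says that $(2r)^2T(2r)\le\frac45r^2T(r)+4M$. Iterating from $r=M$, and using the monotonicity of $T$, we get
\begin{equation}\label{eq:T}
T(r)\le Cr^{-2}\qquad\text{for }0<r\le n .
\end{equation}

\emph{Conclusion.} Let $r\le n/2$ be large. By Lemma \ref{lem:cycle} and \eqref{eq:T}, the annulus $r<|z|<2r$ contains a cycle around the origin on which $v$ has oscillation at most $C/r$. At every vertex outside this cycle, $v$ is harmonic in $H$, and at one of these vertices it vanishes. By the maximum principle, $|v(x)|\le C/r$ for $|x|\ge2r$. Since $v$ is bounded, \eqref{eq:dbound} follows.

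Now let $r_k\to\infty$ and $n_k/r_k\to\infty$, and take $t_k=r_k$. By \eqref{eq:T}, Proposition \ref{prop:comp} applies to $r_kv_k$ on $\R^2\setminus\{0\}$. By \eqref{eq:dbound}, no constants need to be subtracted, and every limit satisfies $|u(z)|\le C/|z|$. A harmonic function with this bound has the form $\alpha\cdot z/|z|^2$, and \eqref{eq:alpha} gives $\alpha=p/(2\pi\sigma)$. Since the sequences were arbitrary, \eqref{eq:dipole} holds.
\end{proof}

\begin{proposition}\label{prop:noncut}
Let $e$ lie on a cycle of $G$, and let $K>1$. Consider the connected subgraphs $H$ that contain all edges meeting $B(m_e,n)$ and lie in $B(m_e,Kn)$. For large $n$, the edge $e$ lies on a cycle of each such $H$, and $c_H(e)/\ell(n)\to w(e)$ uniformly in $H$.
\end{proposition}

\begin{proof}
Any given finite subgraph is contained in $H$ for large $n$. This proves the first claim, and shows that the denominator in \eqref{eq:noncut} tends to $1-a_eR_e$.

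Apply Theorem \ref{th:dipole} with $n/2$ in place of $n$. By \eqref{eq:dbound} and \eqref{eq:vol}, each annulus $r\le|x|<2r$ with $1\le r\le2Kn$ contributes $O(1)$ to $\sum_xd_xv(x)^2$, and $O(r)$ to $\sum_xd_x|v(x)|$. By \eqref{eq:dipole} and \eqref{eq:vol}, as $r\to\infty$ and $n/r\to\infty$, the first contribution tends to
\[
\rho\int_{1<|z|<2}\frac{(p\cdot z)^2}{4\pi^2\sigma^2|z|^4}\,dz=\frac{\rho\,|p|^2}{4\pi\sigma^2}\log2 .
\]
Summing over dyadic annuli, we find
\[
\sum_xd_xv(x)^2=\Bigl(\frac{\rho\,|p|^2}{2\sigma}+o(1)\Bigr)\ell(n),\qquad\sum_xd_x|v(x)|=O(n).
\]
Since $\vol(H)$ is of order $n^2$, subtracting $\pig^\top v$ from $v$ changes the first sum by $O(1)$. The result follows from \eqref{eq:noncut}, because $p=\nabla_e\Phi$ and $\Sigma^{-1}=I/\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
For a fixed edge, apply Proposition \ref{prop:noncut} with $\delta n$ in place of $n$, where $B(0,2\delta)\subset\Omega$, and note that $\ell(\delta n)\sim\ell(n)$.

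For integers $K$ and $N$, consider the supremum of the error in Proposition \ref{prop:noncut} over all $H$ and all $n\ge N$, taken to be infinite if $e$ fails to lie on a cycle of some such $H$. It is a stationary function of $e$, and it decreases to $0$ as $N\to\infty$. By Egorov's theorem, after discarding a stationary set of edges of arbitrarily small density, $w$ is bounded and the convergence is uniform in $e$ for every $K$.

Given a compact $Q\subset\Omega$, choose $\delta$ with $B(z,2\delta)\subset\Omega$ for all $z\in Q$, and $K>\operatorname{diam}(\Omega)/\delta$. For large $n$ and every $e$ with $m_e\in nQ$, the graph $G_n$ is one of the subgraphs in Proposition \ref{prop:noncut}, with $\delta n$ in place of $n$. Remark \ref{rem:discard} completes the proof.
\end{proof}

\section{Centrality of cut-edges}\label{sec:cut}

In this section the norm and the vector $\pig$ refer to $G_n$, and we put
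\[
\Theta_n(x)=\|\bdel_x-\pig\|^2 .
\]
In view of \eqref{eq:cut}, we must show that $\Theta_n$ is nearly constant over the map. Let $R(x,r)$ be the effective resistance in $G$ between $x$ and the set of vertices outside $B(x,r)$.

\begin{proposition}\label{prop:mono}
For every vertex $x$, we have $R(x,r)\sim\ell(r)$ as $r\to\infty$.
\end{proposition}

\begin{proof}
Put $q_e=\operatorname{Re}(\nabla_e\Phi/m_e)=m_e\cdot\nabla_e\Phi/|m_e|^2$, and let $\eta_e$ denote any term that is $o(1)\,|\nabla_e\Phi|/|m_e|$ as $|m_e|\to\infty$. Applying \eqref{eq:erg} and \eqref{eq:Sigma} on dyadic annuli, we get
\begin{equation}\label{eq:q}
\sum_{1\le|m_e|\le2r}a_e(q_e+\eta_e)^2\sim2\pi\sigma\log r .
\end{equation}

Let $f=\log\max(|\Phi|,1)$. By Corollary \ref{cor:Phi}, $\nabla_ef=q_e+\eta_e$, and $\min(f,\log(r/2))$ is constant outside $B(x,r)$ for large $r$. Dirichlet's principle and \eqref{eq:q} give $R(x,r)\ge(1-o(1))\ell(r)$.

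For the upper bound, define a flow on the edges far from the origin by
\[
J_e=\frac1{2\pi}\arg\frac{\Psi(e^+)}{\Psi(e^-)}=\frac{a_e}{2\pi\sigma}(q_e+\eta_e),
\]
and by zero on the finitely many other edges. Here $\arg$ is the principal value, and the second equality follows from \eqref{eq:Psi} and Lemma \ref{lem:Psi}. On all faces around a distant vertex $y$ we have $\Psi=y(1+o(1))$. So the arguments telescope, and the net flow out of $y$ is zero. The sources of $J$ are therefore finitely many. By \eqref{eq:erg}, \eqref{eq:Sigma} and \eqref{eq:taylor}, their sum is
\[
-\lim_{r\to\infty}\sum_eJ_e\nabla_e\chi^r=-\frac1{2\pi}\int\frac{z\cdot\nabla\chi}{|z|^2}=1 .
\]
Since $G$ is connected, a change on finitely many edges turns $J$ into a unit flow from $x$ to infinity. Thomson's principle and \eqref{eq:q} give $R(x,r)\le(1+o(1))\ell(r)$.
\end{proof}

Call a sequence of vertices $x_n$ \emph{regular} if $x_n/n$ converges to a point of $\Omega$ and $R(x_n,\delta n)\sim\ell(n)$ for every $\delta>0$. The index $n$ may run through a subsequence. Constant sequences are regular, by Proposition \ref{prop:mono}.

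We also use the Green function $g_{x,r}$, which vanishes outside $B(x,r)$ and satisfies $Lg_{x,r}=\bdel_x$ inside. Recall that $0\le g_{x,r}\le g_{x,r}(x)=\En(g_{x,r})=R(x,r)$.

\begin{lemma}\label{lem:two}
If $x_n$ and $y_n$ are regular, and $x_n/n$ and $y_n/n$ have different limits, then
\[
R_{G_n}(x_n,y_n)\sim2\ell(n),\qquad\Theta_n(x_n)-\Theta_n(y_n)=o(\ell(n)).
\]
\end{lemma}

\begin{proof}
It suffices to prove this along a further subsequence of any subsequence. Let $Lh=\bdel_{x_n}-\bdel_{y_n}$ in $G_n$, and put $R=R_{G_n}(x_n,y_n)$. Then
\[
R=\En(h)=\osc h=h(x_n)-h(y_n).
\]
Let $U$ be $\Omega$ with the two limit points removed, and apply Proposition \ref{prop:comp} to $h/\sqrt R$. After subtracting a constant, we have $|h|\le R$ everywhere, and $|h|\le C_Q\sqrt R$ on $nQ$ for each compact $Q\subset U$.

Fix a small $\delta>0$. The function $h-g_{x_n,\delta n}$ is harmonic in $B(x_n,\delta n)$, and is $O(\sqrt R)$ at the adjacent vertices outside this disc. Hence
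\[
h(x_n)=(1+o(1))\ell(n)+O(\sqrt R),
\]
and the same holds for $-h(y_n)$. Adding the two estimates gives $R\sim2\ell(n)$. Subtracting them gives $h(x_n)+h(y_n)=o(\ell(n))$.

By \eqref{eq:vol}, the $\pig$-mass outside $nQ$ is eventually as small as we wish if $Q\subset U$ is large enough. Thus $\pig^\top h=o(\ell(n))$. Finally,
\[
\Theta_n(x_n)-\Theta_n(y_n)=(\bdel_{x_n}+\bdel_{y_n}-2\pig)^\top h=o(\ell(n)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b) and of \eqref{eq:theta}]
Fix a vertex $x_*$ and set $\theta_n=\Theta_n(x_*)$. Testing \eqref{eq:norm} with $g_{x_*,\delta n}$ gives
\[
\theta_n\ge\bigl(1-\pig(B(x_*,\delta n))\bigr)^2R(x_*,\delta n)
\]
for small $\delta$ and large $n$. Letting $\delta\to0$ slowly, we obtain the lower bound in \eqref{eq:theta}.

By Egorov's theorem, for each $M$ there is a stationary set of vertices $V_M$ on which the convergence in Proposition \ref{prop:mono} is uniform, and such that the edges with an endpoint outside $V_M$ have density at most $1/M$. For large $M$, the set $V_M$ has positive volume per unit area. A sequence $x_n\in V_M$ is regular as soon as $x_n/n$ converges in $\Omega$. In particular, every point of $\Omega$ is the limit of $x_n/n$ for some regular sequence. Comparing through a third sequence if necessary, we deduce from Lemma \ref{lem:two} that $\Theta_n(x_n)=\theta_n+o(\ell(n))$ for every regular sequence. By compactness, for each compact $Q\subset\Omega$,
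\begin{equation}\label{eq:flat}
\Theta_n(x)=\theta_n+o(\ell(n))\qquad\text{uniformly for }x\in V_M\cap nQ .
\end{equation}

Take two disjoint closed discs $Q_1,Q_2\subset\Omega$, and put $S_j=V_M\cap nQ_j$. By Lemma \ref{lem:two} and \eqref{eq:flat}, uniformly for $x\in S_1$ and $y\in S_2$,
\[
\begin{split}
(\bdel_x-\pig)^\top L^+(\bdel_y-\pig)&=\tfrac12\bigl(\Theta_n(x)+\Theta_n(y)-R_{G_n}(x,y)\bigr)\\
&=\theta_n-(1+o(1))\ell(n).
\end{split}
\]
Average with respect to $\pig_{S_1}$ and $\pig_{S_2}$, and use \eqref{eq:norm}. We get
\[
\theta_n-(1+o(1))\ell(n)\le\|\pig_{S_1}-\pig\|\,\|\pig_{S_2}-\pig\|\le\frac{\tau(G_n)}{\sqrt{\vol(S_1)\vol(S_2)}} .
\]
Both volumes are of order $n^2$, so the upper bound in \eqref{eq:theta} follows.

Now let $e$ be a cut-edge of $G$ with $m_e\in nQ$, and let $x$ be its endpoint in $S_e$. By Remark \ref{rem:discard} we may assume that $x\in V_M$, and that the length of $e$, the volume and diameter of $S_e$, and the sum of $1/a_f$ over the edges $f$ of $S_e$ are all at most $M$. For large $n$, all edges incident to $S_e$ belong to $G_n$. Then $\pig(S_e)=O(n^{-2})$ and $\|\pig_{S_e}-\bdel_x\|^2\le M$. By \eqref{eq:cut} and \eqref{eq:flat},
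\[
c_{G_n}(e)=(1+o(1))\vol(S_e)\Bigl(\sqrt{\Theta_n(x)}+O(1)\Bigr)^2=(1+o(1))\vol(S_e)\,\theta_n ,
\]
uniformly in $e$. The same computation applies to a fixed cut-edge, since constant sequences are regular. Together with Remark \ref{rem:top}, this completes the proof of Theorem \ref{th:main}.
\end{proof}

\section{Some examples}\label{sec:ex}

Condition \eqref{A2} holds as soon as the faces are not too large.

\begin{proposition}\label{prop:crit}
Let $G$ be a stationary planar network satisfying \eqref{A1}, and let $D_e$ be the larger of the diameters of $e^+$ and $e^-$. If $\langle(1+a_e^{-1})D_e^2\rangle<\infty$, then \eqref{A2} holds.
\end{proposition}

\begin{proof}
Let $\Psi_0$ send each face to its centroid, and put $Y_e=-i\,(\Psi_0(e^+)-\Psi_0(e^-))$. This is a stationary vector-valued flow without sources, and $|Y_e|\le2D_e$. Hence $\langle Y_e\nabla_eg\rangle=0$ for every bounded stationary $g$.

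Since $D_e=o(|m_e|)$, we have $\Psi_0(z)=z+o(|z|)$. Formula \eqref{eq:jac} for $\Psi_0$, together with \eqref{eq:erg}, then gives $\langle Y_e\,\vec e^{\,\top}\rangle=I$. So, for every unit vector $\xi$,
\[
1=\bigl\langle(\xi\cdot Y_e)(\xi\cdot\vec e+\nabla_eg)\bigr\rangle^2\le\bigl\langle4D_e^2/a_e\bigr\rangle\,\bigl\langle a_e(\xi\cdot\vec e+\nabla_eg)^2\bigr\rangle .
\]
Taking the infimum over $g$ shows that $\xi^\top\Sigma\xi>0$.
\end{proof}

Thus Theorem \ref{th:main} applies to periodic plane graphs with bounded faces, and to $\mathbb Z^2$ with stationary ergodic weights such that $a_e$ and $1/a_e$ have finite means. It also applies to the Poisson--Voronoi and Poisson--Delaunay graphs with unit weights, where the diameters of the faces have moments of all orders.

\begin{example}[Percolation]
Keep each edge of $\mathbb Z^2$ independently with a fixed probability in $(1/2,1)$, and let $G$ be the infinite cluster, with unit weights. Each face is lined by a single cluster of the subcritical dual process, so $D_e$ has an exponential tail \cite{grimmett}. Hence \eqref{A1} and \eqref{A2} hold.

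Suppose that $0\in G$, and let $G_n$ be the component of $0$ in $[-n,n]^2$. Mathieu and Remy \cite{mr} proved that almost surely the spectral gap of $G_n$ is at least a constant times $n^{-2}$ for large $n$. So $\tau(G_n)=O(n^2)$, and \eqref{eq:law} holds for both kinds of edges.

A cut-edge leading to a full $2\times3$ block of vertices has $w=15$. One leading to a path with seven vertices has $w=13$. Both configurations have positive density. Therefore Corollary \ref{cor:bal} would be false with the number of vertices in place of the number of edges. The two versions agree when the finite sides are trees.
\end{example}

\begin{example}[Two and three dimensions]
At every vertex of $\mathbb Z^d$ attach two pendent paths, one with $2$ edges and one with $m$ edges, all of unit weight. Let $f$ be the first edge of a short path and $e$ the last edge of a long one. Then $\vol(S_f)=3$ and $\vol(S_e)=1$, so $f$ gives the more balanced cut.

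For $d=2$, the map $\Phi$ is the identity on the lattice and is constant along each path. Hence $\Sigma=I$ and $\rho=8+2m$, and the lattice edges have effective resistance $1/2$. On squares, $\tau(G_n)=O(n^2)$ by the Poincar\'e inequality for the grid. So the centralities of $e$, of $f$ and of a lattice edge are asymptotic to $(2\pi)^{-1}\log n$ times $1$, $3$ and $8+2m$, respectively.

For $d=3$, take a cube of side $n$ with its pendent paths. All effective resistances in the cubic grid are at most a constant $R_0$ \cite{crrst}. Consider the current from $\pig_{S_f}$ to $\pig$. Its energy is at most $2$ on the path containing $f$, at most $R_0$ on the grid, and $O(n^{-3})$ on all other paths together. The current from $\pig_{S_e}$ to $\pig$ has intensity $1-o(1)$ on each of $m$ edges. By \eqref{eq:cut},
\[
c(f)\le3(R_0+2)+o(1),\qquad c(e)\ge m-o(1).
\]
If $m>3(R_0+2)$, then for large $n$ every such pair $e,f$ violates the balance principle.
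\end{example}

\section{Conclusions}\label{sec:conc}

We have found the leading behaviour of the Kemeny-based centrality on large maps of a stationary planar network satisfying \eqref{A1} and \eqref{A2}. A typical cut-edge is scored by the volume behind it. Any other typical edge is scored by its squared length in harmonic coordinates, corrected by its effective resistance. When the relaxation time is $o(n^2\log n)$, the two scores carry the same explicit logarithmic factor.

The theorem gives no rate of convergence, and the proof uses planarity, so it does not cover overpasses. It also leaves out $o(n^2)$ exceptional edges, which may include those of highest centrality. Determining the largest centrality in the percolation model remains an open question.

\end{document}
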